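# A short proof of uniform consistency of local linear estimators for rapidly mixing, finite-state Markov processes

Claude

*Autonomous unpublished manuscript*

The state and transition probabilities of an inhomogeneous Markov process can be estimated by smoothing a single path, observed at random times. Hall and Bura (2004) showed that local linear estimators of these probabilities are uniformly strongly consistent after a burn-in period, the second kind at well-separated times. Their conditions require rapid mixing, slowly varying state probabilities that stay away from zero, and a suitable design and bandwidth. We give a short, self-contained proof under the same conditions, making explicit a non-degeneracy property of the kernel on which the original argument also relies. Probability enters only in counting the observations of each state in short intervals, where a binomial tail bound and one identity from calculus suffice. The result for state probabilities then follows from a Riemann sum, and that for transition probabilities from an exact algebraic formula.

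*Keywords:* kernel methods; local linear methods; occupation time; state probability; strong consistency; transition probability

## 1. Introduction

A process that moves among finitely many states is often seen only at scattered instants, while the law governing it drifts. A fossil record, which shows whether a species was found at each of a number of dates, is a case in point. With such data in mind, Hall and Bura (2004) constructed local linear estimators of the state probabilities $p_i(t)$ and transition probabilities $p_{ij}(t_2|t_1)$ of an inhomogeneous Markov process.

Their main results, Theorems 4.1 and 4.2, concern a process that forgets its past on a short time scale $\delta$, and is sampled at many independent times. If the state probabilities vary slowly and stay away from zero, and the bandwidth lies suitably between $\delta$ and $\delta^{1/2}$, then the estimators are uniformly strongly consistent after a burn-in period. For transition probabilities, $|t_1-t_2|$ must be of larger order than $\delta$.

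The original proof conditions on the observation times. High moments of a kernel sum are expanded as multiple series, mixed moments of the process are bounded, and clusters of nearby observation times are counted. Hölder continuity of the kernel carries the bounds from a grid to the continuum. Further moment calculations, for double series, are needed for the second theorem. Several of these computations are only outlined.

We shall condition on the path instead. The number of observations of state $i$ in an interval is then exactly binomial. Its success probability is a weighted occupation time, all of whose even central moments are bounded by a one-line recursion. Once these counts are controlled the argument is deterministic, and it treats the numerator and denominator of the estimator together. The second theorem needs no further probability, because the two-time estimator is an explicit polynomial in one-time estimators. No multiple series, strong approximation or inequality for mixing sequences is used.

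Section 2 defines the estimators, Section 3 states both theorems, and Section 4 proves them. We state one condition, (3.6), which Hall and Bura use without listing it. It holds for every kernel with mass on both sides of the origin, and the Appendix shows that without it the estimators need not exist.

We know of no other proof of these two theorems. Uniform convergence of kernel estimators in other models for dependent data has been treated by Masry (1996), Hansen (2008), Kristensen (2009), Vogt (2012), Matsuoka and Torrent (2026) and, closest to the present setting, Truquet (2019), who studies inhomogeneous chains observed at every step. That work rests on exponential inequalities for mixing sequences, and gives rates, which we do not seek. Bladt and Lemvig (2026) study binned estimators of transition rates from independent paths.

Our ingredients have their own precedents. The binomial bound goes back to Chernoff (1952). The moment recursion is a continuous-time form of the approach of Rio (2000) and Dedecker and Doukhan (2003), who bound moments of sums through conditional expectations of future increments. Approximating a kernel by step functions is classical in density estimation (Devroye and Wagner 1980). The formula for the two-time estimator is an instance of the decomposition of Hoeffding (1948), combined with the view of constrained smoothing as projection (Mammen *et al.* 2001). From Hall and Bura we retain the use of high moments with the Borel–Cantelli lemma, and the comparison of joint probabilities with products of marginals.

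## 2. Nonparametric estimators

### 2.1. Model, and first-order estimators

For each $n$, let $X$ be a Markov process on $\mathcal I=[0,1]$ with states $0,\ldots,q-1$, whose paths are piecewise constant and left- or right-continuous. Its law may depend on $n$, but $q$ is fixed. Write

$$p_i(t)=P\{X(t)=i\},\qquad p_{ij}(t_1,t_2)=P\{X(t_1)=i,\ X(t_2)=j\},$$

and $p_{ij}(t_2|t_1)=p_{ij}(t_1,t_2)/p_i(t_1)$. The process is observed at times $T_1,\ldots,T_n$, which are independent of one another and of $X$, and have a density $f$ that vanishes outside $\mathcal I$. The estimators are symmetric in the observations, so we leave the times unordered. The joint law of the data for different $n$ is arbitrary.

Given a kernel $K$ and a bandwidth $h$, put $K_k(t)=K\{(t-T_k)/h\}$, and let $I_{ki}=I\{X(T_k)=i\}$. The estimator of $p_i(t)$ is $\hat p_i(t)=\phi_i(t)$, where the affine functions $\phi_0,\ldots,\phi_{q-1}$ minimize

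$$\sum_{i=0}^{q-1}\sum_{k=1}^n\{I_{ki}-\phi_i(T_k)\}^2K_k(t)\qquad\text{subject to}\quad\sum_i\phi_i\equiv1. \tag{2.1}$$

Eliminating $\phi_{q-1}$ gives criterion (2.1) of Hall and Bura (2004). For $r=0,1,2$, define

$$B_{ir}(t)=\frac1{nh}\sum_{k=1}^n\Big(\frac{t-T_k}{h}\Big)^rK_k(t)I_{ki},\qquad A_r=\sum_iB_{ir},\qquad D=A_0A_2-A_1^2 .$$

If $D(t)>0$, each of the $q$ unconstrained least-squares problems in (2.1) has a unique solution. By linearity these solutions add up to the fit to $\sum_iI_{ki}=1$, which is the constant 1. They therefore satisfy the constraint, and the normal equations give, for every $q$,

$$\hat p_i=(A_2B_{i0}-A_1B_{i1})/D. \tag{2.2}$$

### 2.2. Second-order estimators

Fix $i$, $t_1$ and $t_2$. Let the affine functions $\psi_0,\ldots,\psi_{q-1}$ of two variables minimize

$$\sum_{j=0}^{q-1}\sum_{k=1}^n\sum_{\ell=1}^n\{I_{ki}I_{\ell j}-\psi_j(T_k,T_\ell)\}^2K_k(t_1)K_\ell(t_2)\qquad\text{subject to}\quad\sum_j\psi_j\equiv\hat p_i(t_1), \tag{2.3}$$

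and set

$$\hat p_{ij}(t_1,t_2)=\psi_j(t_1,t_2),\qquad \hat p_{ij}(t_2|t_1)=\hat p_{ij}(t_1,t_2)/\hat p_i(t_1).$$

The bandwidth $h_2$ in the weights at (2.3) may differ from the bandwidth $h_1$ used for $\hat p_i$.

Eliminating $\psi_{q-1}$ gives Hall and Bura's criterion (2.6). The line after that display has 1 in place of $\hat p_i(t_1)$ in the definition of $\hat p_{i,q-1}$. We read this as a misprint, since both their criterion and their identity $\sum_j\hat p_{ij}=\hat p_i$ require $\hat p_i(t_1)$.

## 3. Theoretical properties

### 3.1. Regularity conditions

The time scale $\delta=\delta(n)$ is assumed to satisfy

$$n\delta\to\infty,\qquad \delta=O(n^{-\epsilon_0})\quad\text{for some }\epsilon_0>0. \tag{3.1}$$

Estimation takes place on $\mathcal I_\delta=[\eta,1]$, where the burn-in time $\eta$ satisfies

$$\eta\to0,\qquad \eta/(\delta|\log\delta|)\to\infty. \tag{3.2}$$

Following Hall and Bura, we suppose that for every such sequence $\eta$ there are constants $C_1,C_2,C_3>0$ such that, for all $n,i,j$ and all $t_1,t_2\in[\eta,1]$,

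$$|p_i(t_1)-p_i(t_2)|\le C_1\delta^{-1}\{\max(|t_1-t_2|,\delta|\log\delta|)\}^2, \tag{3.3}$$

$$|p_{ij}(t_1,t_2)-p_i(t_1)p_j(t_2)|\le C_2\exp(-C_3|t_1-t_2|/\delta), \tag{3.4}$$

and that

$$\liminf_{n\to\infty}\ \inf_{t\in[\eta,1]}\ \min_i p_i(t)>0. \tag{3.5}$$

**Assumption 3.1.** *The kernel $K$ is a continuous probability density with compact support; $f$ is continuous and positive on $\mathcal I$; and $h^2/\delta+\delta^{1-\epsilon}/h\to0$ for some $\epsilon>0$.*

This is their Assumption 4.2, with Hölder continuity relaxed to continuity. Finally, the kernel must place some of its mass where there are data:

$$\liminf_{n\to\infty}\ \inf_{t\in\mathcal I_\delta}\kappa(t)>0,\qquad\text{where}\quad\kappa(t)=\frac1h\int_0^1K\Big(\frac{t-s}h\Big)ds. \tag{3.6}$$

### 3.2. Main results

**Theorem 3.1.** *Suppose (3.1)–(3.6) and Assumption 3.1 hold. Then, with probability 1, the estimators $\hat p_i$ are uniquely defined throughout $\mathcal I_\delta$ for all large $n$, and*

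$$\sup_{t\in\mathcal I_\delta}\max_i|\hat p_i(t)-p_i(t)|\to0. \tag{3.7}$$

**Theorem 3.2.** *Suppose the conditions of Theorem 3.1 hold for both $h=h_1$ and $h=h_2$, and let $c_\delta>0$ satisfy $\delta/c_\delta\to0$. Then, with probability 1, the estimators $\hat p_{ij}$ are uniquely defined throughout $\mathcal I_\delta^2$ for all large $n$, and*

$$\sup_{t_1,t_2\in\mathcal I_\delta:\,|t_1-t_2|>c_\delta}\ \max_{i,j}|\hat p_{ij}(t_1,t_2)-p_{ij}(t_1,t_2)|\to0, \tag{3.8}$$

$$\sup_{t_1,t_2\in\mathcal I_\delta:\,|t_1-t_2|>c_\delta}\ \max_{i,j}|\hat p_{ij}(t_2|t_1)-p_{ij}(t_2|t_1)|\to0. \tag{3.9}$$

These are conclusions (4.6)–(4.8) of Hall and Bura (2004). For $q=2$ those authors also truncate $\hat p_i$ to $[0,1]$ and $\hat p_{i0}$ to $[0,\hat p_i(t_1)]$. The theorems carry over, because the map $(x,y)\mapsto\min\{\max(x,0),y\}$ is Lipschitz and equals $x$ when $0\le x\le y$.

The probabilistic step of the proof involves neither $K$ nor $h$, but only the exponent $\epsilon$. The theorems therefore remain true for bandwidths chosen from the data, provided that (3.6) and Assumption 3.1, with a non-random $\epsilon$, hold with probability 1.

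## 4. Technical arguments

**Proof of Theorem 3.1.** Let $F=\sup f\ge1$, and let $K$ vanish outside $[-R,R]$. The sequence $\eta_0=\min\{\eta,\delta(\log\delta)^2\}$ satisfies (3.2), so (3.3)–(3.5) hold on $[\eta_0,1]\supseteq\mathcal I_\delta$.

Divide $\mathcal I$ into $\lceil\delta^{\epsilon-1}\rceil$ intervals, called cells, of equal length $w\sim\delta^{1-\epsilon}$. By (3.1) and Assumption 3.1,

$$\eta_0=o(w),\qquad w=o(h),\qquad nw\ge w/\delta\ge n^\gamma \tag{4.1}$$

for some $\gamma>0$ and all large $n$. In particular, there are eventually at most $n$ cells.

*Step 1: Cell counts.* Let $N_i(J)$ be the number of $k$ with $T_k\in J$ and $X(T_k)=i$. We claim that, with probability 1,

$$\max_{i,J}\Big|\frac{N_i(J)}n-\int_Jfp_i\Big|=o(w), \tag{4.2}$$

the maximum being over states and cells. By the union bound and the Borel–Cantelli lemma, it is enough to show, for each $\theta\in(0,1)$, that a single term exceeds $3\theta w$ with probability $O(n^{-3})$, uniformly in $i$ and $J$.

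Given $X$, the count $N=N_i(J)$ is binomial with parameters $n$ and

$$\pi=\int_Jf(s)I\{X(s)=i\}\,ds\le Fw.$$

Hence, for $|\lambda|\le1$,

$$\mathrm E\{e^{\lambda(N-n\pi)}\mid X\}\le\exp\{n\pi(e^\lambda-1-\lambda)\}\le\exp(\lambda^2Fnw).$$

Markov's inequality with $\lambda=\pm\theta/(2F)$, together with (4.1), gives

$$P(|N/n-\pi|>\theta w)\le2\exp\{-\theta^2nw/(4F)\}=O(n^{-3}). \tag{4.3}$$

To compare $\pi$ with $\int_Jfp_i$, let $a<b$ be the endpoints of $J\cap[\eta_0,1]$, and put

$$Y(s)=f(s)\,[I\{X(s)=i\}-p_i(s)],\qquad S(x)=\int_a^xY(s)\,ds.$$

Then $\pi-\int_Jfp_i$ differs from $S(b)$ by at most $F\eta_0$, which is less than $\theta w$ for large $n$.

Let $\mathcal F_s$ be generated by the path up to time $s$. By the Markov property, for $a\le s\le t\le b$ and on the event $X(s)=j$,

$$\mathrm E\{Y(t)\mid\mathcal F_s\}=f(t)\{p_{ji}(s,t)-p_j(s)p_i(t)\}/p_j(s).$$

By (3.4) and (3.5) this is $O[\exp\{-C_3(t-s)/\delta\}]$. Integrating over $t$, we obtain a constant $C$, not depending on $i$ or $J$, such that for all large $n$,

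$$|\mathrm E\{S(x)-S(s)\mid\mathcal F_s\}|\le C\delta,\qquad a\le s\le x\le b. \tag{4.4}$$

Since $\int_a^xS^{r-1}Y=S(x)^r/r$ for each integer $r\ge1$, we have, for $m\ge2$, the identity

$$S(x)^m=m(m-1)\int_a^xS(s)^{m-2}\,Y(s)\,\{S(x)-S(s)\}\,ds. \tag{4.5}$$

For even $m$, write $M_m=\sup_{a\le x\le b}\mathrm E\{S(x)^m\}$, so that $M_0=1$. Take expectations in (4.5), conditioning the integrand on $\mathcal F_s$. As $S(s)^{m-2}Y(s)$ is $\mathcal F_s$-measurable and $|Y|\le F$, (4.4) yields

$$M_m\le m^2FC\,\delta w\,M_{m-2}.$$

Thus $M_m=O\{(\delta w)^{m/2}\}$ for each even $m$. Fixing an even $m\ge6/\gamma$ and using (4.1), we find

$$P\{|S(b)|>\theta w\}\le M_m/(\theta w)^m=O\{(\delta/w)^{m/2}\}=O(n^{-3}).$$

With (4.3), this proves (4.2).

From here on we fix an outcome for which (4.2) holds. All order terms are uniform in $t\in\mathcal I_\delta$ and over states and cells.

*Step 2: Kernel sums.* Let $g(u)=u^rK(u)$, where $r\in\{0,1,2\}$. Let $\nu_i$ be the signed measure that has mass $I_{ki}/n$ at each $T_k$, minus $f(s)p_i(s)\,ds$. By (4.2), $\nu_i$ has net mass $o(w)$ and total variation $O(w)$ on each cell.

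The function $s\mapsto g\{(t-s)/h\}$ vanishes on all but $O(h/w)$ cells. On each cell it is within $o(1)$ of a bounded constant, because $g$ is uniformly continuous and $w/h\to0$. Therefore

$$\frac1h\int g\Big(\frac{t-s}h\Big)\nu_i(ds)=\frac1h\,O(h/w)\,\{o(w)+o(1)\,O(w)\}=o(1).$$

Equivalently,

$$B_{ir}(t)=\frac1h\int_0^1g\Big(\frac{t-s}h\Big)f(s)p_i(s)\,ds+o(1).$$

In this integral $p_i(s)$ may be replaced by $p_i(t)$. Indeed, the range $s<\eta_0$ contributes $O(\eta_0/h)=o(1)$, while for $s\ge\eta_0$ and $|s-t|\le Rh$, (3.3) gives

$$|p_i(s)-p_i(t)|\le C_1\max\{R^2h^2/\delta,\ \delta(\log\delta)^2\}\to0.$$

Hence $B_{ir}(t)=p_i(t)\mu_r(t)+o(1)$, where $\mu_r(t)=\int u^rK(u)f(t-hu)\,du$ is bounded. Summing over $i$, we conclude that

$$A_r=\mu_r+o(1)=O(1),\qquad B_{ir}=p_iA_r+o(1). \tag{4.6}$$

*Step 3: The denominator.* The function $\rho(u)=K(u)f(t-hu)$ is at most $L=F\sup K$. Its integral satisfies $\mu_0\ge\kappa(t)\inf_{\mathcal I}f$, and so is bounded away from zero by (3.6). At most half of this integral comes from points within $\mu_0/(4L)$ of $\mu_1/\mu_0$, whence

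$$\mu_0\mu_2-\mu_1^2=\mu_0\int(u-\mu_1/\mu_0)^2\rho(u)\,du\ge\mu_0^4/(32L^2).$$

By (4.6), both $A_0$ and $D$ are therefore bounded away from zero on $\mathcal I_\delta$ for large $n$. Substituting (4.6) into (2.2) gives

$$\hat p_i=\{p_iD+o(1)\}/D=p_i+o(1),$$

which is (3.7). □

**Proof of Theorem 3.2.** Let $\tilde p_i$ be the estimator (2.2), and $\bar p_i=B_{i0}/A_0$ the local average, both computed with bandwidth $h_2$. Apply the preceding proof to each bandwidth. By (3.7), (4.6) and Step 3, with probability 1 the determinants $D$ are positive on $\mathcal I_\delta$ for large $n$, and

$$\hat p_i,\ \tilde p_i\ \text{ and }\ \bar p_i\ \text{ all equal }p_i+o(1),\ \text{uniformly on }\mathcal I_\delta. \tag{4.7}$$

We shall show that whenever these determinants are positive, (2.3) has a unique solution, and

$$\hat p_{ij}(t_1,t_2)=\tilde p_i(t_1)\bar p_j(t_2)+\bar p_i(t_1)\tilde p_j(t_2)-\bar p_i(t_1)\bar p_j(t_2)+\frac{\hat p_i(t_1)-\tilde p_i(t_1)}q. \tag{4.8}$$

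This suffices. By (4.7) and (4.8), $\hat p_{ij}(t_1,t_2)=p_i(t_1)p_j(t_2)+o(1)$ uniformly on $\mathcal I_\delta^2$. When $|t_1-t_2|>c_\delta$, (3.4) shows that this product differs from $p_{ij}(t_1,t_2)$ by at most $C_2\exp(-C_3c_\delta/\delta)\to0$. That proves (3.8), and (3.9) follows on dividing by $\hat p_i(t_1)$ and using (3.5) and (3.7).

To verify (4.8), hold the data fixed and draw indices $k$ and $\ell$ independently, with probabilities proportional to $K_k(t_1)$ and $K_\ell(t_2)$. Put $U=T_k$, $V=T_\ell$, $y=I_{ki}$ and $z_j=I_{\ell j}$. In the $L^2$ norm of this distribution, the criterion at (2.3) is a positive multiple of $\sum_j\|yz_j-\psi_j\|^2$. Since $D(t_1)$ and $D(t_2)$ are positive, the independent variables $U$ and $V$ are non-degenerate, so $1,U,V$ are linearly independent.

Let $\phi(U)$ be the projection of $y$ on the span of $1,U$, and $\chi_j(V)$ that of $z_j$ on the span of $1,V$. Then $\phi(t_1)=\tilde p_i(t_1)$ and $\chi_j(t_2)=\tilde p_j(t_2)$, while the means of $y$ and $z_j$ are $\bar y=\bar p_i(t_1)$ and $\bar z_j=\bar p_j(t_2)$. The projection of $yz_j$ on the span of $1,U,V$ is

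$$\psi_j^*=\bar z_j\phi+\bar y\chi_j-\bar y\bar z_j,$$

because

$$yz_j-\psi_j^*=(y-\bar y)(z_j-\bar z_j)+\bar z_j(y-\phi)+\bar y(z_j-\chi_j),$$

and each term on the right is orthogonal to $1$, $U$ and $V$, by the definitions of $\phi$ and $\chi_j$ and the independence of $(U,y)$ and $(V,z_j)$.

As $\sum_jz_j=1$, we have $\sum_j\bar z_j=1$ and $\sum_j\chi_j=1$, so that $\sum_j\psi_j^*=\phi$. By Pythagoras' theorem, (2.3) is thus the problem of minimizing $\sum_j\|\psi_j-\psi_j^*\|^2$ subject to $\sum_j(\psi_j-\psi_j^*)=\hat p_i(t_1)-\phi$. Vectors with a prescribed sum have the least sum of squared norms exactly when they are equal. Hence

$$\psi_j=\psi_j^*+\{\hat p_i(t_1)-\phi\}/q,$$

and evaluation at $(t_1,t_2)$ gives (4.8). □

## Appendix: Motivation for condition (3.6)

Some restriction of this type is unavoidable. Hall and Bura's Assumption 4.2, read literally, admits a kernel supported on $[-2,-1]$. For that kernel $K_k(1)=0$ for every $k$, so at $t=1$ the criterion (2.1) vanishes identically and defines no estimator.

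Condition (3.6) asks for no more than the original proof uses. In deriving their (5.2), Hall and Bura take $\mathrm E(A_0)\mathrm E(A_2)-(\mathrm EA_1)^2$ to be bounded away from zero on $\mathcal I$. Since $\mathrm E(A_2)$ is bounded and $\mathrm E(A_0)\le F\kappa$, that property implies (3.6).

The condition holds whenever $K$ has positive mass on each side of the origin, and in particular when $K$ is symmetric or $K(0)>0$. For if $Rh<\frac12$ and $t\in\mathcal I$, then one of $[t-Rh,t]$ and $[t,t+Rh]$ lies in $\mathcal I$, so that

$$\kappa(t)\ge\min\Big(\int_0^\infty K,\ \int_{-\infty}^0K\Big).$$

Finally, (3.6) was used only in Step 3, and there separately for each $t$. Thus, for any kernel satisfying Assumption 3.1 and any fixed $c\in(0,1]$, both theorems hold without (3.6) if the time arguments are restricted to points of $\mathcal I_\delta$ at which $\kappa\ge c$ for each bandwidth used. This includes every point of $\mathcal I_\delta$ in $[Rh,1-Rh]$, where $h$ is the larger bandwidth.

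## References

Bladt, M. and Lemvig, R.F. (2026) Local estimation of transition rates of jump processes through discretization. arXiv:2605.03694.

Chernoff, H. (1952) A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, **23**, 493–507.

Dedecker, J. and Doukhan, P. (2003) A new covariance inequality and applications. *Stochastic Process. Appl.*, **106**, 63–80.

Devroye, L.P. and Wagner, T.J. (1980) The strong uniform consistency of kernel density estimates. In P.R. Krishnaiah (ed.), *Multivariate Analysis V*, pp. 59–77. Amsterdam: North-Holland.

Hall, P. and Bura, E. (2004) Nonparametric methods of inference for finite-state, inhomogeneous Markov processes. *Bernoulli*, **10**, 919–938.

Hansen, B.E. (2008) Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory*, **24**, 726–748.

Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, **19**, 293–325.

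Kristensen, D. (2009) Uniform convergence rates of kernel estimators with heterogeneous dependent data. *Econometric Theory*, **25**, 1433–1445.

Mammen, E., Marron, J.S., Turlach, B.A. and Wand, M.P. (2001) A general projection framework for constrained smoothing. *Statist. Sci.*, **16**, 232–248.

Masry, E. (1996) Multivariate local polynomial regression for time series: uniform strong consistency and rates. *J. Time Ser. Anal.*, **17**, 571–599.

Matsuoka, D.H. and Torrent, H. da S. (2026) Uniform convergence of kernel averages under fixed design with heterogeneous dependent data. arXiv:2603.04681.

Rio, E. (2000) *Théorie Asymptotique des Processus Aléatoires Faiblement Dépendants*. Berlin: Springer-Verlag.

Truquet, L. (2019) Local stationarity and time-inhomogeneous Markov chains. *Ann. Statist.*, **47**, 2023–2050. arXiv:1610.01290.

Vogt, M. (2012) Nonparametric regression for locally stationary time series. *Ann. Statist.*, **40**, 2601–2633.
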